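# Relative Regret of Unweighted Single Facility Ordered Median Problems with an Unknown Number of Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A facility must be located on a network with $n\ge 3$ equally weighted demand points. Its cost will be the sum of the distances, omitting the $k_1$ nearest and the $k_2$ farthest points, but $k_1$ and $k_2$ are not yet known. We ask how much regret is unavoidable. We prove that one demand point is within a factor 2 of optimal for all $k_1\ge k_2$ at once. The factor is best possible, and the point is found in $O(n^2\log n)$ time from the distances between demand points. Adding any one objective with $k_1+8\le k_2<n/2$ raises the worst-case factor above 2. If we only know that $k_2\le q$, where $q<n/2$, the worst-case factor is $\sqrt{(n-q)/(n-2q)}$ up to an additive constant.

## 1 Introduction

Regret models in location theory usually fix the objective function and treat the demands or the distances as uncertain. Puerto, Rodríguez-Chía and Tamir [9] proposed to make the objective itself uncertain, within the class of ordered median functions [8]. In their motivating example, customers who are very near or very far will be disregarded, and the planner does not know how many there will be. This leads to the family of all $(k_1,k_2)$-trimmed means. For this family they compute a minimax regret location in $O(mn^4)$ time on a network with $n$ nodes and $m$ edges.

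Such an algorithm finds the best compromise, but does not tell us whether a good compromise exists. We study that question: *how much can be lost by not knowing the number of outliers?* Absolute regret changes with the unit of length, so we compare the cost in each scenario with the optimal cost in that scenario, as in relative regret models [2].

For one known objective with nonnegative coefficients, it is folklore that the demand point nearest to an optimal location loses at most a factor 2. That point depends on the objective. We show that, for equal weights, a single demand point achieves the same factor for all trimmed means that discard no more far points than near points. These include the $k$-centrum objectives, the symmetric trimmed means, and the center objective with any number of outliers below $n/2$.

The closest earlier results come from simultaneous approximation and voting.

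* Han, Jerrett and Anshelevich [5] study $k$-centrum objectives with prescribed candidate sites. They obtain the tight factor $1+\sqrt2$ for two objectives and the factor 3 for all of them. They also discuss sites placed at the demand points.
* Anshelevich and Zhu [1] obtain the factor 3 simultaneously for the median distance, the largest distance and related objectives, even from ordinal information.
* Corollary 1 of Gkatzelis, Halpern and Shah [4], applied with the demand points as candidates, gives a demand point $v$ and a permutation $\pi$ with $d(u,v)\le d(u,\pi(u))$ for every demand point $u$. This implies the factor 2 for all convex ordered median functions, so the convex case of our theorem is not new.

The last argument does not extend directly to outliers, since $j$ outliers can spoil $2j$ of the terms $d(u,\pi(u))$. To our knowledge, no simultaneous factor below 3 was known even for the center objective with an unknown number of outliers below $n/2$. Our main tool is a fractional perfect matching whose lengths dominate the larger half of the distances from one demand point.

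Table 1 lists the bounds. Top-heavy vectors, defined in Section 2, include all convex vectors and all trimmed means with $k_1\ge k_2$. We write $\kappa=(n-q)/(n-2q)$.

**Table 1.** Summary of results (equal weights except in the last two rows)

| Family of objectives | Worst-case factor |
|---|---|
| Top-heavy | exactly $2$ |
| Top-heavy and one trimmed mean with $k_1+8\le k_2<n/2$ | between $2+\frac{k_2-k_1-7}{3n}$ and $2+\frac{2(k_2-k_1)}{n-2k_2}$ |
| Top-heavy and one trimmed mean with $n/2<k_2\le n-2$ | $\infty$ |
| All trimmed means with $k_2\le q$, where $q<n/2$ | between $\sqrt\kappa-\frac12$ and $\min\{2\kappa,\sqrt\kappa+2\}$ |
| Weights in $[1,W]$, $\lambda\ge0$ supported on ranks above $n/2$ | exactly $1+W$ |
| Weights in $[1,W]$, top-heavy | between $1+W$ and $2W$ |

Section 2 fixes the notation, and Section 3 constructs the matching. Section 4 derives the factor 2 and treats unequal weights. Section 5 considers objectives that discard more far points than near points.

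## 2 Notation

Let $G$ be a finite connected undirected graph with positive edge lengths. Let $A(G)$ be the set of points on its edges, with the shortest path distance $d$. A set $N$ of $n\ge3$ demand points is placed at the nodes. A node may carry several demand points or none. Except in Section 4.1, every demand point has weight one.

For $x\in A(G)$, let $d_{(1)}(x)\le\dots\le d_{(n)}(x)$ be the sorted distances from $x$ to the demand points. Each $d_{(i)}$ is 1-Lipschitz. For $\lambda\in\mathbb R^n_+$, and for integers $k_1,k_2\ge0$ with $k_1+k_2<n$, put

$$f_\lambda(x)=\sum_{i=1}^n\lambda_i\,d_{(i)}(x),\qquad T_{k_1,k_2}(x)=\sum_{i=k_1+1}^{n-k_2}d_{(i)}(x).$$

We call $T_{k_1,k_2}$ a trimmed mean, since normalization does not affect ratios. We identify an objective with its vector $\lambda$.

For a family $\Lambda\subseteq\mathbb R^n_+$, the *regret factor* of $x$ is

$$\rho(x,\Lambda)=\inf\{\rho\ge1:\ f_\lambda(x)\le\rho f_\lambda(y)\ \text{ for all }\lambda\in\Lambda,\ y\in A(G)\},$$

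with $\inf\emptyset=\infty$. A factor of at most 2 means that, in every scenario, the absolute regret is at most the optimal cost. We study

$$\rho^*(\Lambda)=\sup_{G,N}\ \inf_{x\in A(G)}\rho(x,\Lambda),$$

where the supremum is over all networks with $n$ demand points.

A vector $\lambda\ge0$ is *top-heavy* if

$$\lambda_1\le\dots\le\lambda_{\lceil n/2\rceil}\qquad\text{and}\qquad\lambda_i\le\lambda_{n+1-i}\quad\text{for all } i\le n/2.$$

No monotonicity is required in the upper half. Let $\Lambda^+$ be the set of these vectors. It contains the convex vectors, that is, those with $0\le\lambda_1\le\dots\le\lambda_n$. It contains $T_{k_1,k_2}$ exactly when $k_1\ge k_2$.

## 3 A Dominating Fractional Matching

We call a two-element subset of $N$ a *link*, to distinguish it from an edge of $G$. A *fractional perfect matching* $\mu$ assigns nonnegative masses to the links so that the links containing any given point have total mass 1. Its total mass is therefore $n/2$. Given lengths $\delta$ on the links, let $m(s)$ be the total mass of the links of length greater than $s$.

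The first lemma does not need the triangle inequality.

**Lemma 1.** *For any nonnegative link lengths $\delta$, there are a point $v\in N$ and a fractional perfect matching $\mu$ such that, for every $s\ge0$,*

$$m(s)=n/2\qquad\text{or}\qquad|\{u\ne v:\delta(u,v)>s\}|\le m(s).\tag{1}$$

*Both can be computed in $O(n^2\log n)$ time.*

*Proof.* We insert the links into an initially empty graph $H$ on $N$, in nonincreasing order of length. We maintain a partition of $N$ into *free* points, *pairs* and *triples*. Initially every point is free. A *free neighbor* of a point is a free point adjacent to it in $H$. The invariants are as follows.

* **(I1)** Any two points in the same pair or triple are adjacent in $H$.
* **(I2)** A point that is free or belongs to a triple has no free neighbor.
* **(I3)** In each pair, at most one point has free neighbors. If $a$ is that point and $b$ is its partner, then $\delta(a,b)\ge\delta(a,z)$ for every free neighbor $z$ of $a$.

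If the new link has no free end, the invariants persist without any change. Otherwise write it as $\{z,b\}$ with $z$ free. Exactly one of the following steps applies.

1. *The point $b$ is free.* Form the pair $\{z,b\}$.
2. *The point $b$ lies in a triple $\{b,b',b''\}$.* Replace the triple by the pairs $\{z,b\}$ and $\{b',b''\}$.
3. *The point $b$ lies in a pair $\{a,b\}$, and $a$ has no free neighbor.* Leave the partition unchanged.
4. *The point $b$ lies in a pair $\{a,b\}$, and $z$ is the only free neighbor of $a$.* Replace the pair by the triple $\{a,b,z\}$.
5. *The point $b$ lies in a pair $\{a,b\}$, and $a$ has a free neighbor other than $z$.* Among these other free neighbors, choose $z'$ maximizing $\delta(a,z')$. Replace the pair by $\{b,z\}$ and $\{a,z'\}$.

Every step preserves (I1). Removing points from the free set cannot violate (I2) or (I3) for the untouched parts, so we only check the parts involved in the step.

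In Steps 1 and 2, (I2) shows that the new pairs have no free neighbors. In Step 3, only $b$ has free neighbors, and $\delta(a,b)\ge\delta(b,z)$ because $\{a,b\}$ was inserted earlier.

In Steps 4 and 5, $a$ already had a free neighbor. By (I3), $b$ had none before the insertion. Thus the triple of Step 4 and the pair $\{b,z\}$ of Step 5 have no free neighbors. In the pair $\{a,z'\}$, the point $z'$ has no free neighbor by (I2), and the inequality in (I3) holds by the choice of $z'$.

Eventually no point is free. Indeed, suppose that $z$ is still free when $H$ is complete. By (I2), every other point lies in a pair. Both points of such a pair are adjacent to $z$, contradicting (I3).

Stop as soon as no point is free, and let $t$ be the length of the last inserted link. If the last step was Step 5, set $v=z'$. Otherwise set $v=z$. Give mass 1 to each pair and mass $1/2$ to each link inside a triple. This defines a fractional perfect matching $\mu$. By (I1), all links of positive mass have length at least $t$. Hence $m(s)=n/2$ for $s<t$.

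Now let $s\ge t$, and consider the state just before the last insertion, when $v$ is still free. If $\delta(u,v)>s$, then $\{u,v\}$ is already in $H$. By (I2) and (I3), $u$ lies in a pair of length at least $\delta(u,v)>s$, and different points $u$ lie in different pairs. Each of these pairs that survives the last step contributes 1 to $m(s)$.

At most one of them does not survive, namely the pair $\{a,b\}$ of Step 4 or 5. In that case $u=a$, since $b$ had no free neighbor. After Step 4, the links $\{a,b\}$ and $\{a,v\}$ are both longer than $s$ and have mass $1/2$ each. After Step 5, the link $\{a,v\}$ is longer than $s$ and has mass 1. So this point $u$ also accounts for its own unit of $m(s)$, and (1) follows.

Sorting takes $O(n^2\log n)$ time. We store the number of free neighbors of each point. An insertion that leaves the partition unchanged then takes constant time. There are at most $n$ other insertions, and each takes $O(n)$ time. ∎

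Removing the farthest remaining candidate in Step 5 is borrowed from the veto procedure of Kizilkaya and Kempe [7]. The triples play the role of the smallest blossoms in Edmonds' matching algorithm [3].

The next lemma compares a fractional perfect matching with an arbitrary location.

**Lemma 2.** *Let $\delta=d$, and let $\mu$ be any fractional perfect matching. For every $y\in A(G)$ and every integer $0\le j<n/2$,*

$$m\big(2d_{(n-j)}(y)\big)\le j,\tag{2}$$

$$\int_0^\infty(m(s)-j)^+\,ds\le T_{j,j}(y).\tag{3}$$

*Proof.* Let $O$ consist of $j$ demand points farthest from $y$. The links meeting $O$ have total mass at most $j$. By the triangle inequality, every other link has length at most $2d_{(n-j)}(y)$. This proves (2).

Choose masses $0\le\mu'\le\mu$ that vanish on the links meeting $O$ and have total exactly $n/2-j$. Since $\mu-\mu'$ has total $j$, the links longer than $s$ have $\mu'$-mass at least $(m(s)-j)^+$. Integrating over $s$ gives

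$$\int_0^\infty(m(s)-j)^+ds\le\sum_{\{a,b\}}\mu'(\{a,b\})\,d(a,b)\le\sum_{u\in N}\theta_u\,d(u,y),$$

where $\theta_u$ is the $\mu'$-mass of the links containing $u$. The coefficients $\theta_u$ lie in $[0,1]$, vanish on $O$, and sum to $n-2j$. The last sum is therefore at most the sum of the $n-2j$ largest distances from $y$ to $N\setminus O$, which is $T_{j,j}(y)$. ∎

## 4 Top-Heavy Ordered Median Functions

Apply Lemma 1 with $\delta=d$, and let $n_v(s)$ be the number of demand points at distance greater than $s$ from $v$. Fix $y\in A(G)$ and an integer $0\le j<n/2$.

We begin with the center objective with $j$ outliers. For $s=2d_{(n-j)}(y)$, inequality (2) gives $m(s)\le j<n/2$. By (1), $n_v(s)\le j$. In other words,

$$d_{(n-j)}(v)\le2\,d_{(n-j)}(y).\tag{4}$$

Next consider the symmetric trimmed mean. Counting the retained distances that exceed $s$, we have

$$T_{j,j}(v)=\int_0^\infty\min\{(n_v(s)-j)^+,\ n-2j\}\,ds.$$

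If $m(s)=n/2$, the integrand is at most $n-2j=2(m(s)-j)$. Otherwise it is at most $(m(s)-j)^+$, by (1). Hence (3) yields

$$T_{j,j}(v)\le2\,T_{j,j}(y).\tag{5}$$

These two kinds of objectives generate $\Lambda^+$. With $\lambda_0=0$, comparing coefficients shows that

$$f_\lambda=\sum_{j=0}^{\lceil n/2\rceil-1}(\lambda_{j+1}-\lambda_j)\,T_{j,j}+\sum_{j=0}^{\lfloor n/2\rfloor-1}(\lambda_{n-j}-\lambda_{j+1})\,d_{(n-j)}.$$

For top-heavy $\lambda$ all the coefficients are nonnegative. So (4) and (5) give $f_\lambda(v)\le2f_\lambda(y)$.

For the lower bound, take one edge of length 1, with $n-1$ demand points at the left end and one at the right end. The objective $d_{(n-1)}=T_{n-2,1}$ vanishes only at the left end, so every other location has infinite regret factor. At the left end, the objective $d_{(n)}=T_{n-1,0}$ equals 1, while its minimum is $1/2$. Both objectives are top-heavy. We have proved the main result.

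**Theorem 1.** *Every network with $n\ge3$ equally weighted demand points has a demand point $v$ such that*

$$f_\lambda(v)\le2\min_{y\in A(G)}f_\lambda(y)\qquad\text{for all top-heavy }\lambda.$$

*In particular, this holds for all trimmed means with $k_1\ge k_2$. Given the distances between demand points, $v$ can be found in $O(n^2\log n)$ time. The factor 2 cannot be reduced, even on a single edge with the facility allowed anywhere. Thus $\rho^*(\Lambda^+)=2$.*

The upper bound uses only the triangle inequality. It holds in every metric space, with $y$ ranging over the whole space.

### 4.1 The Case of Unequal Weights

In this subsection each demand point $u$ has a weight $w_u\in[1,W]$. As in [9], the ordered median function sorts the weighted distances $w_ud(u,x)$.

Each weighted order statistic lies between the unweighted one and $W$ times the unweighted one. Hence the point of Theorem 1 has regret factor at most $2W$ for $\Lambda^+$.

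For the upper order statistics we can do better. Apply Lemma 1 with $\delta(a,b)=\max\{w_a,w_b\}\,d(a,b)$. Fix $y$ and $j<n/2$, and let $r$ be the $(n-j)$-th smallest weighted distance from $y$. Suppose that $a$ and $b$ have weighted distance at most $r$ from $y$, with $w_a\ge w_b$. Then

$$\delta(a,b)\le w_ad(a,y)+\frac{w_a}{w_b}\,w_bd(b,y)\le(1+W)r.$$

At most $j$ points have weighted distance greater than $r$, so $m((1+W)r)\le j$. Since $w_ud(u,v)\le\delta(u,v)$, condition (1) shows that at most $j$ weighted distances from $v$ exceed $(1+W)r$.

Finally, in the single edge example, give weight $W$ to the point at the right end and weight 1 to the others. The left end is still forced. Its center cost is $W$, while the optimal center cost is $W/(1+W)$.

**Theorem 2.** *Let $n\ge3$, and let the weights range over $[1,W]$. For the family of all $\lambda\ge0$ with $\lambda_i=0$ for $i\le n/2$, the worst-case regret factor is exactly $1+W$. For $\Lambda^+$ it lies between $1+W$ and $2W$.*

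## 5 Trimmed Means with More Far Than Near Outliers

We return to equal weights, and add to $\Lambda^+$ one objective $T_{p,q}$ with $p<q$.

Suppose first that $q<n/2$, and put $\sigma=n-2q$. The average of the terms of $T_{p,q}$ is at most the average of the terms of $T_{q,q}$. By (5), the point of Theorem 1 satisfies

$$T_{p,q}(v)\le\frac{n-p-q}{\sigma}\,T_{q,q}(v)\le\Big(2+\frac{2(q-p)}{\sigma}\Big)T_{p,q}(y)\qquad\text{for all }y.\tag{6}$$

We show that some excess over 2 is unavoidable when $q\ge p+8$. Put $\varepsilon=(q-p-7)/(3n)$, so that $0<\varepsilon<1/6$.

The network has four nodes $a,b,c,z$, a set $M$ of $\sigma$ nodes, and a set $F$ of $q$ nodes. Write $U=M\cup F$. Place $q-1$ demand points at $a$, one at $z$, and one at each node of $U$. The edges are:

* edges of length 1 from $a$ to every node of $M$;
* edges of length 1 from $b$ to every node of $U$;
* edges of length 2 from $c$ to $a$, to $z$ and to every node of $U$.

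Distinct nodes of $U$ are at distance 2. The node $a$ is at distance 1 from $M$ and 3 from $F$. The node $z$ is at distance 4 from every other demand point and 5 from $b$. We have

$$d_{(n)}(c)=2,\qquad d_{(n-q)}(b)=1,\qquad T_{p,q}(a)=\sigma+3.\tag{7}$$

The first two objectives are top-heavy. We claim that every location $x$ costs at least $2+\varepsilon$ times the value in (7) for one of the three objectives.

Consider the condition

$$d_{(2)}(x)\ge1-2\varepsilon,\qquad d_{(q+1)}(x)\ge2-2\varepsilon.\tag{8}$$

It implies

$$\begin{aligned}T_{p,q}(x)&\ge(q-p-1)(1-2\varepsilon)+\sigma(2-2\varepsilon)\\&=2(\sigma+3)+\varepsilon\big(3n-2(\sigma+q-p-1)\big)\\&\ge(2+\varepsilon)(\sigma+3),\end{aligned}$$

where the last step uses $3\sigma+2(q-p)+1\le3n$.

The stronger inequalities $d_{(2)}\ge1$ and $d_{(q+1)}\ge2$ hold on every edge from $c$ to $U\cup\{z\}$, including its ends. They also hold on the edge $ac$ at distance at least 1 from $a$. By the Lipschitz property, (8) holds within distance $2\varepsilon$ of $U$ as well. Three cases remain.

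* The point $x$ lies on an edge $bu$ with $u\in U$, at distance $s>2\varepsilon$ from $u$. Then $d_{(n)}(x)\ge d(x,z)=4+s>2(2+\varepsilon)$.
* The point $x$ lies on an edge $au$ with $u\in M$, at distance $s>2\varepsilon$ from $u$. The $q+1$ points of $F\cup\{z\}$ are at distance at least $2+s$, so $d_{(n-q)}(x)>2+\varepsilon$.
* The point $x$ lies on $ac$ at distance less than 1 from $a$. The same $q+1$ points are at distance at least 3, so $d_{(n-q)}(x)\ge3$.

This proves the claim.

Now suppose that $n/2<q\le n-2$. On a path, place $n-q$ demand points at 0 and $q$ demand points at distinct positions in $[1,1+\eta]$. The objective $T_{p,q}$ vanishes only at 0, which forces that location. The top-heavy objective $d_{(q)}$ is at least 1 there, while its minimum is at most $\eta$. Letting $\eta\to0$ completes the proof of the next theorem.

**Theorem 3.** *Assume equal weights and $k_1+k_2<n$. If $k_1+8\le k_2<n/2$, then*

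$$2+\frac{k_2-k_1-7}{3n}\ \le\ \rho^*\big(\Lambda^+\cup\{T_{k_1,k_2}\}\big)\ \le\ 2+\frac{2(k_2-k_1)}{n-2k_2}.$$

*If $n/2<k_2\le n-2$, then $\rho^*(\Lambda^+\cup\{T_{k_1,k_2}\})=\infty$.*

In particular, let $k_i=\lfloor\alpha_in\rfloor$ for fixed fractions with $\alpha_1+\alpha_2<1$ and $\alpha_2<1/2$. For large $n$, the factor 2 survives the addition of $T_{k_1,k_2}$ if and only if $\alpha_2\le\alpha_1$. We do not decide whether it survives when $k_2<n/2$ and $1\le k_2-k_1\le7$, or when $k_2=n/2$.

### 5.1 The Case of an Upper Bound on the Far Outliers

Let $0\le q<n/2$, and let $\Lambda_q$ consist of all trimmed means with $k_2\le q$ and arbitrary $k_1$. Put $\sigma=n-2q$ and $\kappa=(n-q)/\sigma$.

Theorem 1 and (6) give $\rho^*(\Lambda_q)\le2\kappa$. For $q\ge8$ and $p=0$, all three objectives in (7) belong to $\Lambda_q$, so $\rho^*(\Lambda_q)\ge2+(q-7)/(3n)$. When $q$ is close to $n/2$, the correct order is $\sqrt\kappa$, as we now show.

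For the upper bound, define the averages $g=T_{q,q}/\sigma$ and $g_0=T_{0,q}/(n-q)$. Every member of $\Lambda_q$ is a nonnegative combination of functions of the following two types.

* *Type I:* the functions $d_{(i)}$ with $i>n-q$, and the averages $T_{k,q}/(n-q-k)$ with $q\le k<n-q$. Each such function $h$ is 1-Lipschitz and satisfies $h\ge g$.
* *Type II:* the functions $T_{k,q}$ with $k<q$.

For $0\le k\le q$, comparing averages and comparing sums gives

$$g_0\le\frac{T_{k,q}}{n-q-k}\le g,\qquad\sigma g\le T_{k,q}\le\kappa\sigma g_0.\tag{9}$$

We also use a version of the standard argument that two majorities intersect (see, e.g., [6]). The $i$ demand points nearest to $x$ and the $n+1-i$ nearest to $y$ have a common member. Hence $d(x,y)\le d_{(i)}(x)+d_{(n+1-i)}(y)$. Averaging over $q<i\le n-q$ gives $d(x,y)\le g(x)+g(y)$. For $h$ of Type I it follows that

$$h(x)\le h(y)+d(x,y)\le2h(y)+g(x).\tag{10}$$

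Let $x_1$ minimize $g$, with value $\gamma$. Let $x_0$ minimize $g_0$, with value $\gamma_0$. Set $C=1+\sqrt{1+\kappa}$, so that $C(C-2)=\kappa$.

If $\gamma\le C\gamma_0$, choose $x_1$. Since $g(x_1)\le g(y)\le h(y)$, inequality (10) gives the factor 3 for Type I. The first part of (9) gives the factor $C$ for Type II.

If $\gamma>C\gamma_0$, choose $x_0$. By (9), $g(x_0)\le\kappa\gamma_0\le(C-2)\gamma$, so (10) gives the factor $C$ for Type I. For Type II,

$$T_{k,q}(x_0)\le\kappa\sigma\gamma_0\le(C-2)\sigma\gamma\le(C-2)\,T_{k,q}(y).$$

Therefore $\rho^*(\Lambda_q)\le\max\{3,C\}\le\sqrt\kappa+2$.

For the lower bound, let $L>0$ solve $L(L+1)=\kappa$. Then $L\ge\sqrt\kappa-1/2$, and we may assume $L>1$. Take a star with center $b$. It has $n-q$ leaves at distance 1, each carrying one demand point, and one leaf $a$ at distance $L$, carrying $q$ demand points. Then

$$d_{(n-q)}(b)=1,\qquad T_{0,q}(a)=\sigma(L+1)=(n-q)/L.$$

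There are three possibilities for a location $x$.

* It lies on the long edge, at distance at least $L-1$ from $b$. Then $n-q>q$ demand points are at distance at least $L$, so $d_{(n-q)}(x)\ge L$.
* It lies elsewhere on the long edge. Then all distances are at least 1, so $T_{0,q}(x)\ge n-q$.
* It lies on a short edge, at distance $s$ from $b$. Then one distance is $1-s$ and all others are at least $1+s$, so again $T_{0,q}(x)\ge n-q$.

In each case the regret factor is at least $L$.

**Theorem 4.** *Assume equal weights and $0\le q<n/2$, and let $\kappa=(n-q)/(n-2q)$. Then*

$$\sqrt\kappa-\tfrac12\ \le\ \rho^*(\Lambda_q)\ \le\ \min\{2\kappa,\ \sqrt\kappa+2\},$$

*and the lower bound already holds on stars. If $q\ge8$, then also*

$$2+\frac{q-7}{3n}\ \le\ \rho^*(\Lambda_q)\ \le\ 2+\frac{2q}{n-2q}.$$
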